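# Bounded Game-Theoretic Semantics for Modal Mu-Calculus with a Fixed Number of Ordinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hella, Kuusisto and Rönnholm gave the modal μ-calculus evaluation games in which all plays are finite. Their games use one resettable ordinal clock for each fixed point operator, and they asked whether single ordinals could be used instead. We show that, with larger clock bounds, the number of clocks need not depend on the formula. For every ordinal $\Gamma>0$, three clocks shared by the players capture the $\Gamma$-bounded semantics. For the standard semantics, one ordinal per player suffices, without resets, if each decrement has a prescribed minimum size. In such games the least common bound that works for all sentences of alternation index $d$ on models of size at most an infinite cardinal $\kappa$ is exactly $(\kappa^+)^{\lceil d/2\rceil}$. If any decrement is allowed, two private clocks per player suffice for a suitable bound, while one per player does not suffice in general for any bounds.

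## 1 Introduction

The modal μ-calculus [12] has a fixed point semantics and an equivalent game-theoretic semantics (GTS) based on parity games. Hella, Kuusisto and Rönnholm [9] removed the infinite plays from these games. They attach a clock to every fixed point operator. The owner of the clock sets it to an ordinal below a bound $\Gamma$ and lowers it at each unfolding, and unfolding an outer operator resets the inner clocks. Their main theorem says that this game captures the semantics in which every fixed point is replaced by its $\Gamma$-th approximant. For $\Gamma\ge\mathrm{card}(\mathcal M)^+$, this is the standard semantics on the model $\mathcal M$.

**Aims and contributions of this article.** A position of the game in [9] contains a tuple of ordinals whose length grows with the formula. The last section of [9] asks whether single ordinals can replace these tuples in a natural way, and it calls for an analysis of other clocking patterns. We address both questions.

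Call a clock *private* if only one player ever lowers it. A decrement has *price* $\pi$ if the new value $\gamma'$ and the old value $\gamma$ must satisfy $\gamma'+\pi\le\gamma$. In [9] all clocks are private and all prices are $1$. Let $\varphi$ be a sentence of nesting depth $n$ and alternation index at most $d$, and let $m=\lceil d/2\rceil$. All plays are finite in the games below.

1. For every $\Gamma>0$, the $\Gamma$-bounded semantics of $\varphi$ is captured by a game with **three** shared clocks, prices $1$, and bounds below $(\Gamma+1)^n$ (Theorem 3.2).
2. Let $\Gamma\ge\mathrm{card}(\mathcal M)^+$ be an infinite power of $\omega$. The standard semantics is captured by a game in which each player announces **one** ordinal below $\Gamma^m$ and then only pays prices $\Gamma^i$ from it (Theorem 4.4).
3. For the same $\Gamma$, the standard semantics is captured with **two private clocks per player**, prices $1$, and the common bound $(\Gamma+1)^m$ (Theorem 5.3). Only the clock operations of [9] are used.
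4. On models of size at most an infinite cardinal $\kappa$, we determine the winner for **every** terminating pattern of private clocks with prices $1$ whose common bound is a power of $\omega$ that is at least $\kappa^+$ (Theorem 6.3).

Theorem 7.2 gives matching lower bounds for terminating games with private clocks on models of size at most $\kappa$. For $\Gamma=\kappa^+$, the bound $\Gamma^m$ in (2) cannot be lowered, whatever prices and resets are used. In (3), one clock per player fails for $d\ge4$, whatever the bounds. In the setting of (4), exactly $d$ clocks are needed in the worst case.

**Further motivation.** A tuple of ordinals can of course be coded by one ordinal. This achieves little if the rules then refer to the digits of the code. Our rules never do so: a player lowers a clock, possibly by a prescribed minimum, or a clock is reset. The results also show that the form of the bound matters. By (3), four private clocks with prices $1$ suffice for the bound $(\kappa^++1)^m$. For the bounds $(\kappa^+)^m$ and $(\kappa^+)^{m+1}$ on either side of it, $d$ such clocks are needed.

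**Notes on earlier work.** The closest work after [9] is that of Kołodziejski and Klin [11]. They extend the equivalence theorem to vectorial formulae with a separate bound for each operator. Their games have one counter for each bounded rank, with hierarchical resets, and they prove that the nesting hierarchy of bounded operators is strict. This is consistent with our results, since our games do not follow that reset discipline. Counters and finite-duration variants of parity games appear in [2] for finite arenas and in [7] for pushdown arenas. Kura and Unno [13] express winning conditions through a well-founded relation for each least fixed point.

We use several known ideas. Ordinal signatures come from [14, 15]. The prices $\Gamma^i$ are a transfinite analogue of the exponential weights that reduce finite parity games to mean-payoff games [10]. Letting the opponent challenge a claim is the usual technique of alternation [5]. Lemma 6.2 uses a form of latest appearance record [8]. Lemma 7.1 is Arnold's diagonal argument [1] for the strictness of the alternation hierarchy [3], stated for infinite state sets.

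## 2 Preliminaries

### 2.1 Syntax and Semantics

Formulae are built from literals $p,\neg p$ and labels $X$ by $\vee,\wedge,\Diamond,\Box,\mu X,\nu X$. In a sentence, each label $X$ is assumed to be bound only once, by the subformula $\mathrm{Rf}(X)$. Eloise owns the μ-operators and their labels, and Abelard owns the ν-operators and theirs. The opponent of a player $P$ is $\bar P$.

We write $\models$ for the standard semantics on Kripke models. The $\Gamma$-*bounded semantics* $\models^\Gamma$ interprets $\mu X\psi$ and $\nu X\psi$ by the $\Gamma$-th iterate of the operator of $\psi$, starting from the empty set and the whole domain, respectively.

The *standard evaluation game* has positions $(w,\psi)$. Eloise moves at $\vee$ and $\Diamond$, and Abelard at $\wedge$ and $\Box$. A literal ends the play, and Eloise wins iff it is true. From both $\mathrm{Rf}(X)$ and $X$, the play passes to the body of $\mathrm{Rf}(X)$. In all our games a player who cannot move loses, and we regard a literal as a dead end of the loser.

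The $\Gamma$-*bounded game* of [9] adds a clock for each operator. At $\mathrm{Rf}(X)$, the owner sets its clock to an ordinal below $\Gamma$. At $X$, the owner must lower that clock, and the clocks of the operators inside the body are reset to $\Gamma$.

**Theorem 2.1** ([9]). *Let $\Gamma>0$. All plays of the $\Gamma$-bounded game are finite, and Eloise has a winning strategy from $(w,\varphi)$ iff $\mathcal M,w\models^\Gamma\varphi$.*

### 2.2 Parity Games

In a *parity game*, some positions carry a *rank* in $\{0,\dots,d-1\}$, and every infinite play meets infinitely many ranked positions. The ranks belong alternately to the two players. An infinite play is *lost* by the owner of the greatest rank that occurs infinitely often. On every arena, one of the players has a positional winning strategy [6, 16].

A sentence has *index at most* $d$ if its labels can be given ranks $r(X)<d$ so that $X$ and $r(X)$ have the same owner, and $r(X)\ge r(Y)$ whenever $X$ is free in $\mathrm{Rf}(Y)$. Giving the positions $(w,X)$ the rank $r(X)$ makes the standard evaluation game a parity game. Eloise wins it from $(w,\varphi)$ iff $\mathcal M,w\models\varphi$ [4, 6].

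Conversely, fix the owners of the ranks. Let $\eta_i$ be $\mu$ if Eloise owns $i$ and $\nu$ otherwise, and put
$$\chi_d:=\eta_{d-1}X_{d-1}\cdots\eta_0X_0\bigvee_{i<d}\bigl(p_i\wedge((p_E\wedge\Diamond X_i)\vee(\neg p_E\wedge\Box X_i))\bigr).$$
This sentence has index at most $d$. A model in which every point satisfies exactly one of $p_0,\dots,p_{d-1}$ is a parity game, with $p_E$ marking Eloise's positions. There $\chi_d$ defines her winning region [6, 15].

### 2.3 Ordinals

We use expansions of ordinals in a given base, which are compared lexicographically, and the following standard facts.

- If $\Gamma$ is a power of $\omega$, then so are its powers, and $\gamma+\Gamma=\Gamma$ for all $\gamma<\Gamma$. The ordinals below $\Gamma$ are closed under sum and under natural sum. The natural sum is strictly increasing in each argument.
- If $\Gamma$ is an infinite power of $\omega$, then $\theta\cdot\Gamma=\Gamma$ for finite $\theta>0$. If also $\Gamma\ge\kappa^+$ for an infinite cardinal $\kappa$, this holds for all $0<\theta<\kappa^+$.
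- The *height* of $h$ in a well-founded relation $\prec$ is $\sup\{\mathrm{height}(h')+1\mid h'\prec h\}$. On a set of size at most an infinite $\kappa$, all heights lie below a single $\theta<\kappa^+$.

### 2.4 Rulebooks

To compare games, and to prove lower bounds, we need a general format for them.

**Definition 2.2.** A *rulebook* has a set of states, an initial state, and finitely many clocks $c$, each with an ordinal *bound* $B_c$. Every state carries one of the following rules, where $P$ is a specified player.

- A given literal is tested at the current point, and the play ends.
- $P$ chooses the next state from a given set.
- $P$ moves to a successor of the current point.
- $P$ *lowers* a clock $c$ at a given *price* $\pi\ge1$, replacing its value $\gamma$ by some $\gamma'$ with $\gamma'+\pi\le\gamma$.
- A clock $c$ is *reset* to $B_c$.

The last three rules also specify the next state. The game on $(\mathcal M,w)$ starts at $w$ in the initial state, with every clock at its bound. The rulebook *evaluates* $\varphi$ on $\mathcal M$ if Eloise has a winning strategy from exactly the points $w$ with $\mathcal M,w\models\varphi$.

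A rulebook is *unit* if all prices are $1$. It is *private* if each clock has an owner, who alone lowers it. The $\Gamma$-bounded game is given by a finite private unit rulebook.

Along a path through the states, a *life* of a clock is a maximal nonempty set of its lowerings with no reset of that clock between them. The life is *born* at its first lowering. A rulebook is *terminating* if every infinite path from the initial state has an infinite life. Then all plays are finite, so one player has a winning strategy.

For unit rulebooks with infinite bounds, termination is also necessary for all plays to be finite. Indeed, a path with only finite lives can be played on a reflexive one-point model.

## 3 Three Clocks for Every Bounded Semantics

Fix $\Gamma>0$ and $n\ge1$. An ordinal below $(\Gamma+1)^n$ has $n$ digits in base $\Gamma+1$, which we number from the least significant digit $0$ upwards. Call it an *$i$-end* if its digits $0,\dots,i-1$ all equal $\Gamma$. Let $Z$ be the unique $n$-end, so that $Z+1=(\Gamma+1)^n$.

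We use a clock $x$ with bound $\Gamma$ and clocks $y,z$ with bound $Z$. The clock $z$ will hold the tuple of clock values, and the players will check each other's moves by means of tests.

Write $\exists c{\downarrow}$ for "Eloise lowers $c$" and $\forall c{\downarrow}$ for "Abelard lowers $c$", at price $1$. The symbols $\vee$ and $\wedge$ denote choices of Eloise and Abelard, and $\top$ is a dead end of Abelard. The test $\neg S$ is a copy of $S$ with the players exchanged. Define
$$\begin{aligned}
L&:=\forall y{\downarrow}\,\exists z{\downarrow}\,L,\\
N_i&:=\forall z{\downarrow}\,(\neg L\vee\neg E_i),\\
C_i&:=\forall x{\downarrow}\,\exists z{\downarrow}\,(L\wedge E_i\wedge C_i),\\
E_0&:=\top,\\
E_{i+1}&:=E_i\wedge\bigl(\text{reset }x;\ \text{reset }y;\ \exists y{\downarrow}\,(N_{i+1}\wedge C_i)\bigr)\qquad(i<n).
\end{aligned}$$

**Lemma 3.1.** *Every cycle through these tests lowers $z$. Eloise wins*

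- *$L$ iff $y\le z$;*
- *$N_i$ iff the interval $[y,z)$ contains no $i$-end;*
- *$C_i$ iff the $i$-ends in $[y,z)$ have order type at least $x$;*
- *$E_i$ iff $z$ is an $i$-end.*

*Proof.* The tests $L$, $N_i$ and $C_i$ lower $z$ before every call, and a call from $E_{i+1}$ to $E_i$ reduces the subscript. This gives the first claim. Since $z$ is never reset, we can use well-founded induction, and it suffices to check that the stated conditions satisfy the defining equations.

For $L$, $N_i$ and $E_0$ this is immediate. For $C_i$, a set of ordinals has order type at least $x$ iff, for each $x'<x$, it has an element whose predecessors in the set have order type at least $x'$.

For $E_{i+1}$, first observe that for $y\le z$,
$$[y,z)\text{ contains no }(i+1)\text{-end}\iff y\text{ and }z\text{ agree in all digits above }i.\tag{1}$$
Indeed, the least $(i+1)$-end that is at least $y$ is the greatest ordinal that agrees with $y$ above digit $i$.

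Now let $z$ be an $i$-end. If $y<z$ satisfies the two sides of (1), the order type of the $i$-ends in $[y,z)$ is at most digit $i$ of $z$. So it can reach $\Gamma$ only if $z$ is an $(i+1)$-end. For $y\ge z$ the order type is $0<\Gamma$. Conversely, if $z$ is an $(i+1)$-end, let $y$ result from setting its digits $0,\dots,i$ to zero. Then $y<z\le Z$, both sides of (1) hold, and the order type is $\Gamma$. ∎

**Theorem 3.2.** *Let $\varphi$ be a sentence whose fixed point operators are nested to depth $n\ge1$. There is a unit rulebook with $O(|\varphi|)$ states and three clocks $x,y,z$, in which $z$ is never reset and every cycle lowers $z$, with the following property. For every ordinal $\Gamma>0$, if $x$ has bound $\Gamma$ and $y,z$ have bound $Z$, then for all $\mathcal M$ and $w$,*
$$\mathcal M,w\models^\Gamma\varphi\iff\text{Eloise has a winning strategy on }(\mathcal M,w).$$

*Proof.* Let "$P$ asserts $S$" mean that $\bar P$ either lets the play go on or objects. After an objection, the play ends with the test $S$ if $P$ is Eloise, and with $\neg S$ if $P$ is Abelard. Thus $P$ wins after an objection iff the condition of $S$ is true. For $i<n$ define

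> $\mathrm{Step}_i(P)$: reset $y$; $P$ lowers $y$; $P$ asserts $N_{i+1}$; $P$ lowers $z$; $P$ asserts $L\wedge E_i$.

Suppose this changes $z$ to $z'$ and both assertions are true. Then $y\le z'<z$, so by (1) the digits above $i$ are unchanged. The digits of $z'$ below $i$ are all $\Gamma$, so digit $i$ has decreased. Conversely, $P$ can reach any such $z'$ with true assertions by choosing $y=z'$. Hence the truthful ways to complete $\mathrm{Step}_i(P)$ are exactly the ways to lower digit $i$ and reset the lower digits to $\Gamma$.

The rulebook follows the standard evaluation game. At the $j$-th operator on a branch of the syntax tree, and at each occurrence of its label, it executes $\mathrm{Step}_{n-j}$ for the owner.

As long as all assertions are true, the play corresponds to a play of the $\Gamma$-bounded game. If the operators strictly above the current subformula have clock values $\gamma_1,\dots,\gamma_k$ in that game, then the digits of $z$, from the top, are $\gamma_1,\dots,\gamma_k,\Gamma,\dots,\Gamma$. So the winner of the $\Gamma$-bounded game wins the new game by copying a winning strategy and objecting to exactly the false assertions. Now apply Theorem 2.1. ∎

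## 4 Semantics with Single Ordinals

We now turn to private clocks and the standard semantics. In this section and the next, $\varphi$ has index at most $d\ge1$, and $m=\lceil d/2\rceil$. We call the owner of the odd ranks *Odd* and the other player *Even*. The *level* of a label $X$ is $\lfloor r(X)/2\rfloor<m$.

**Definition 4.1.** In the *single-ordinal game with base* $\Gamma$, first Odd and then Even announces an ordinal below $\Gamma^m$. They then play the standard evaluation game with one added rule. At a label of level $i$, its owner must replace his or her ordinal $\gamma$ by some $\gamma'$ with $\gamma'+\Gamma^i\le\gamma$.

This is a finite private rulebook with two clocks of bound $\Gamma^m$. It has no resets and every cycle passes a label, so it is terminating.

**Example 4.2.** The sentence $\nu X\mu Y((p\wedge\Box X)\vee\Box Y)$ says that $p$ holds infinitely often on every infinite path. Here $m=1$, both prices are $1$, and Abelard announces first. If some infinite path meets $p$ only $k$ times, he announces $k$ and follows that path. Otherwise Eloise answers his ordinal $\beta$ with $\theta\cdot(\beta+1)$, where $\theta$ suffices to count down any stretch without $p$. She thus provides in advance for all the resets that she would have received in the game of [9].

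With more alternations, each player must provide for the moves of the other, although only one of them can announce last. The next lemma shows that the prices make this possible.

Let $\Gamma\ge\mathrm{card}(\mathcal M)^+$ be an infinite power of $\omega$. Define $[b]_i$ by $b=\Gamma^i\cdot[b]_i+\rho$ with $\rho<\Gamma^i$. Then $b'+\Gamma^i\le b$ iff $[b']_i<[b]_i$.

**Lemma 4.3.** *Let $\sigma$ be a positional winning strategy of $P$ in the standard evaluation game from $(w,\varphi)$, and let $T$ be the set of finite partial plays that follow $\sigma$. There is a map $F:T\times\Gamma^m\to\Gamma^m$ with the following properties, where $h'\in T$ extends $h$ by one position $v$.*

1. *If $v$ is not at a label, then $F(h',b)\le F(h,b)$.*
2. *If $v$ is at a label of $P$ of level $i$, then $F(h',b)+\Gamma^i\cdot2\le F(h,b)$.*
3. *If $v$ is at a label of $\bar P$ of level $i$ and $[b']_i<[b]_i$, then $F(h',b')\le F(h,b)$.*
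4. *If $P$ is Odd, then $F$ is bounded by an ordinal below $\Gamma^m$.*

*Proof.* Let $\varepsilon=1$ if $P$ is Odd and $\varepsilon=0$ otherwise. For a rank $r=2k+\varepsilon$ with $k<m$, define a relation on $T$. Let $g\prec_r h$ if $g$ properly extends $h$, ends in a position of rank $r$, and adds no position of greater rank. An infinite descending chain would give a play that follows $\sigma$ and is lost by $P$. So $\prec_r$ is well-founded.

Let $s_r(h)$ be the height of $h$ in $\prec_r$. Directly from the definition:

$(\ast)$ If $v$ is unranked or has rank at most $r$, then $s_r(h')\le s_r(h)$. If $v$ has rank $r$, the inequality is strict.

There is an ordinal $\theta<\Gamma$ above all $s_r(h)$ such that $\theta\cdot\Gamma=\Gamma$. For infinite $\mathcal M$ this follows from Section 2.3. For finite $\mathcal M$, no two members of a $\prec_r$-chain end in the same position, because $\bar P$ could repeat the resulting cycle forever against $\sigma$. So in that case $\theta$ can be taken finite.

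Let $b_{m-1},\dots,b_0$ be the digits of $b$ in base $\Gamma$, and put $b_m=0$. Define
$$F(h,b):=\Gamma^{m-1}\cdot f_{m-1}+\dots+\Gamma^0\cdot f_0,\qquad f_k:=2\cdot\bigl(\theta\cdot b_{k+\varepsilon}+s_{2k+\varepsilon}(h)\bigr).$$
Each $f_k$ is below $\Gamma$, so these are the digits of $F(h,b)$.

Claim 1 follows from $(\ast)$. In claim 2, $v$ has rank $2i+\varepsilon$. By $(\ast)$, the digits above $i$ do not increase, and the new digit $f_i'$ satisfies $f'_i+2\le f_i$. Adding $\Gamma^i\cdot 2$ absorbs the lower digits, which gives the claim.

In claim 3, $v$ has rank $2i+1-\varepsilon$. Let $j$ be the highest digit in which $b'$ and $b$ differ. Then $j\ge i$ and $b'_j<b_j$. For $k>j-\varepsilon$, the digit $b_{k+\varepsilon}$ is unchanged, and
$$2k+\varepsilon\ge2j+2-\varepsilon>2i+1-\varepsilon.$$
So $f_k$ does not increase, by $(\ast)$. If $j-\varepsilon<0$, this covers all digits. Otherwise $f_{j-\varepsilon}$ strictly decreases, because $\theta\cdot b'_j+s<\theta\cdot b_j$ for all $s<\theta$, and the lower digits do not matter.

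Finally, if $\varepsilon=1$ then $f_{m-1}<2\cdot\theta<\Gamma$, which gives claim 4. ∎

**Theorem 4.4.** *Let $\Gamma\ge\mathrm{card}(\mathcal M)^+$ be an infinite power of $\omega$. Then $\mathcal M,w\models\varphi$ iff Eloise has a winning strategy in the single-ordinal game with base $\Gamma$ from $(w,\varphi)$.*

*Proof.* We show that the winner $P$ of the standard evaluation game also wins the single-ordinal game. Let $a$ be the ordinal of $P$, let $b$ be that of $\bar P$, and let $h$ be the play so far. The player $P$ follows $\sigma$ and maintains
$$a\ge F(h,b).\tag{2}$$
If $P$ is Even, then $b$ is known when $a$ is announced, so (2) can be established. If $P$ is Odd, $P$ announces the bound from claim 4. At labels of $P$, claim 2 allows $P$ to choose $F(h',b)$. By claims 1 and 3, all other moves preserve (2).

Thus $P$ can always pay, and $\sigma$ never leads to a dead end of $P$. The play is finite, so $P$ wins. ∎

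## 5 Two Clocks per Player without Prices

We next enforce the prices by means of ordinary decrements. Let $\Gamma$ be an infinite power of $\omega$. Each player has a *main* clock and a *spare* clock, and all four clocks have the bound
$$B:=(\Gamma+1)^m=\Gamma^m+\Gamma^{m-1}+\dots+\Gamma+1.$$
The players will recover the prices from the terms of this sum. For $i<m$ let $\beta_i:=\Gamma^m+\dots+\Gamma^{i+1}$. We use the following facts.

- $B=\beta_0+1$, and $\beta_{i-1}=\beta_i+\Gamma^i$ for $i\ge1$.
- $\beta_i+\Gamma^i\le B<\beta_i+\Gamma^i\cdot2$.
- If $\tau<\beta_i$, then $\tau+\Gamma^i\cdot2<\beta_i$.

Let $p$ be a clock of $P$ and $q$ a clock of $\bar P$. In $\mathrm{Duel}(p,q)$ the players lower their clocks in turn, starting with $P$, until one of them cannot move. Clearly $\bar P$ wins iff $q\ge p$.

Given a subgame $D$ from which the play never returns, define the following routine.

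> $\mathrm{Push}(p,q,D)$: The clock $q$ is reset and $P$ lowers $p$. Then $\bar P$ either leaves the routine or lowers $q$. In the second case, $P$ either objects, and the play continues in $D$, or lowers $p$ again, and the choice returns to $\bar P$.

Below, a player *can secure* a condition if he or she can either win or have the routine left with the condition true.

**Lemma 5.1.** *The following hold in $\mathrm{Push}(p,q,D)$.*

1. *Suppose that $P$ wins $D$ whenever $q<\beta_i$, and that $p\ge\tau+\Gamma^i\cdot2$ on entry. Then $P$ can secure $p\ge\tau$.*
2. *Let $U$ be a set of ordinals and $g:U\to B$ a strictly increasing map. Suppose that $\bar P$ wins $D$ whenever $q$ is in the range of $g$. Then $\bar P$ can secure $p\notin U$.*

*Proof.* For claim 1, $P$ objects as soon as $q<\beta_i$. Otherwise $q=\beta_i+t$ with $t<\Gamma^i\cdot2$, and $P$ lowers $p$ to $\tau+t$. These moves are legal because $t$ decreases.

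For claim 2, $\bar P$ lowers $q$ to $g(p)$ as long as $p\in U$, and leaves otherwise. These moves are legal because $p$ decreases. ∎

We now build a subgame $\mathrm{Test}_i(\bar P)$ that compares the spare clock $q$ of $\bar P$ with $\beta_i$. Since the play never returns from it, the other three clocks may be overwritten. Let $u$ be the main clock of $\bar P$, and let $p_0,p_1,p_2,\dots$ denote the two clocks of $P$ alternately.

- Stage $0$: reset $p_0$; then $P$ lowers $p_0$ twice.
- Stage $j$, for $j=1,\dots,i$: reset $p_j$; then play $\mathrm{Push}(p_j,u,\mathrm{Duel}(p_{j-1},u))$.
- Finally, play $\mathrm{Duel}(p_i,q)$.

**Lemma 5.2.** *The player $\bar P$ wins $\mathrm{Test}_i(\bar P)$ iff $q\ge\beta_i$.*

*Proof.* We first show that $\bar P$ can secure $p_j<\beta_j$ at stage $j$. For $j=0$ this holds since $B=\beta_0+1$. For $j\ge1$, assume $p_{j-1}<\beta_{j-1}$, and define $g$ on $U=[\beta_j,B)$ by
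$$g(\beta_j+\rho)=\max(p_{j-1},\beta_j)+\rho\quad(\rho<\Gamma^j),\qquad g(\gamma)=\gamma\quad(\gamma\ge\beta_{j-1}).$$
The values of the first kind lie below $\beta_j+\Gamma^j=\beta_{j-1}$, so $g$ is strictly increasing. All its values are at least $p_{j-1}$. Hence Lemma 5.1(2) applies and gives $p_j<\beta_j$. Consequently, if $q\ge\beta_i$, then $\bar P$ wins the final duel.

Suppose now that $q<\beta_i$. Put $\tau_i=q+1$, and $\tau_j=\beta_{j+1}$ for $j<i$, so that always $\tau_j<\beta_j$. We show that $P$ can secure $p_j\ge\tau_j$ at stage $j$. At stage $0$, $P$ chooses $\beta_0$ and then $\tau_0$. At stage $j\ge1$ we have $p_{j-1}\ge\beta_j$, so $P$ wins the inner duel whenever $u<\beta_j$. Since $\tau_j+\Gamma^j\cdot2<B$, Lemma 5.1(1) applies. In the end $p_i>q$, so $P$ wins the final duel. ∎

**Theorem 5.3.** *For every sentence $\varphi$ of index at most $d$ there is a finite, terminating, private unit rulebook with two clocks per player and the following property. If $\Gamma\ge\mathrm{card}(\mathcal M)^+$ is an infinite power of $\omega$ and all four bounds are $(\Gamma+1)^{\lceil d/2\rceil}$, then it evaluates $\varphi$ on $\mathcal M$.*

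*Proof.* Let $\mathrm{Charge}_i(P)$ be $\mathrm{Push}(p,q,\mathrm{Test}_i(\bar P))$, where $p$ is the main clock of $P$ and $q$ is the spare clock of $\bar P$. Lemmas 5.1 and 5.2 give two facts.

- (a) If $p\ge\tau+\Gamma^i\cdot2$ on entry, then $P$ can secure $p\ge\tau$.
- (b) The player $\bar P$ can secure that $[p]_i$ has decreased.

For (b), let $k$ be the value of $[p]_i$ on entry, and use $g(\Gamma^i\cdot k+\rho)=\beta_i+\rho$ for $\rho<\Gamma^i$.

The rulebook opens with $\mathrm{Charge}_{m-1}(\text{Odd})$ twice and then $\mathrm{Charge}_{m-1}(\text{Even})$ twice. It continues as the standard evaluation game, and executes $\mathrm{Charge}_i(P)$ at every label of $P$ of level $i$.

This rulebook is terminating. An infinite path that enters a test eventually stays in one loop, which lowers clocks and resets none. Any other infinite path lowers some main clock infinitely often and never resets it.

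Let $P$ be the winner of the standard evaluation game. We have $[B]_{m-1}=\Gamma+1$, so by (b) the opening lets $P$ force the main clock of $\bar P$ below $\Gamma^m$. For any $\tau<\Gamma^m$ we have $\tau+\Gamma^{m-1}\cdot4\le B$, so by (a) the player $P$ can finish the opening with main clock at least $\tau$. If $P$ is Even, $\tau$ may depend on the main clock of Odd.

Hence $P$ can establish (2) for the main clocks, as in Theorem 4.4. Fact (a) and Lemma 4.3(2) preserve it at the labels of $P$. Fact (b) and Lemma 4.3(3) preserve it at the labels of $\bar P$. Lemma 4.3(1) covers the remaining moves. So $P$ wins. ∎

## 6 General Clocking Patterns

The last construction relies on a bound with many terms. When the bound is a large enough power of $\omega$, private clocks with prices $1$ have a simple description, however they are lowered and reset. From here on, $\kappa$ is an infinite cardinal.

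**Definition 6.1.** The *seniority game* of a terminating private rulebook is played by its rules but without clock values, so lowerings and resets always succeed. An infinite play is lost by the owner of the earliest-born infinite life.

A *parity rulebook* is a rulebook without clocks in which every state has a rank. Its games are parity games.

**Lemma 6.2.** *Consider a terminating private rulebook with at most $\kappa$ states in which $P$ owns $k$ clocks. Its seniority game is the game of a parity rulebook with at most $\kappa$ states and ranks $0,\dots,2k$, where $P$ owns the odd ranks.*

*Proof.* Let the states also record a list of clocks, initially empty. A reset removes the clock from the list, and a lowering appends it if it is absent. So the list shows the current lives in order of birth.

Consider a lowering of a clock that has $j$ clocks of $P$ before it in the list. Give it rank $2k-2j-1$ if the clock belongs to $P$, and rank $2k-2j$ otherwise. All other states get rank $0$. These ranks do not increase along the list.

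Let $\ell$ be the earliest-born infinite life of an infinite play. The finitely many older lives are finite. So from some time on, the list up to the clock of $\ell$ is constant, and no earlier clock in the list is lowered. The greatest rank that occurs infinitely often is therefore the eventual rank of $\ell$, which has the same owner as $\ell$. ∎

**Theorem 6.3.** *Consider a terminating private unit rulebook with at most $\kappa$ states, all of whose bounds equal a power $\Gamma\ge\kappa^+$ of $\omega$. On every model of size at most $\kappa$, its game has the same winner as its seniority game.*

*Proof.* By Lemma 6.2 the seniority game is determined. Let $P$ win it with a strategy $\sigma$, and let $T$ be the set of finite partial plays that follow $\sigma$ and end with a lowering by $P$.

For $h,h'\in T$, let $h'\prec h$ if $h'$ properly extends $h$, both end in the same life $\ell$, and no life older than $\ell$ has a lowering between their ends. An infinite descending chain would make $\ell$ the earliest-born infinite life of a play that follows $\sigma$. So $\prec$ is well-founded. Let $\rho(h)$ be the height of $h$, and let $\theta<\kappa^+$ be a positive ordinal above all heights.

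In the game with clocks, $P$ follows $\sigma$. At a lowering $h$ in a life $\ell$, the player $P$ chooses the value
$$\theta\cdot S+\rho(h),$$
where $S$ is the natural sum of the most recent values chosen in the lives older than $\ell$, including those that have ended. This value is below $\Gamma$ by Section 2.3.

Consider two consecutive lowerings in $\ell$. If an older life has a lowering between them, then $S$ strictly decreases. Otherwise $S$ is unchanged and $\rho$ strictly decreases. In both cases the chosen value decreases, so all moves of $P$ are legal. The play is finite and follows $\sigma$, so $P$ wins. ∎

**Example 6.4.** In the $\Gamma$-bounded game, the only infinite life on an infinite path is that of the outermost label met infinitely often. So for the bounds in Theorem 6.3 we recover the equivalence with the standard semantics.

The theorem also covers the simple $f$-bounded game of [9] when the value of $f$ is such a bound. There each player has one clock, which is lowered at all of that player's labels and never reset. In its seniority game, if labels of both players occur infinitely often, the owner of the very first label loses.

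**Corollary 6.5.** *Let $\Gamma\ge\kappa^+$ be a power of $\omega$. Every sentence of index at most $d$ is evaluated on all models of size at most $\kappa$ by a finite, terminating, private unit rulebook with $d$ clocks of bound $\Gamma$ and no resets.*

*Proof.* Take one clock for each rank. The owners first lower the clocks in the order $d-1,\dots,0$. The standard evaluation game follows, with clock $r(X)$ lowered at each label $X$. The earliest-born infinite life belongs to the greatest rank met infinitely often, so Theorem 6.3 gives the claim. ∎

## 7 Lower Bounds

The lower bounds concern the sentences $\chi_d$. They make no assumption that the rulebook follows the syntax of the sentence.

**Lemma 7.1.** *Let $\mathcal H$ be a parity rulebook with at most $\kappa$ states and ranks $0,\dots,n$. Suppose that $j+n<d$, and that rank $0$ of $\mathcal H$ and rank $j$ of $\chi_d$ have different owners. Then $\mathcal H$ fails to evaluate $\chi_d$ on some model of size at most $\kappa$.*

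*Proof.* Consider parity games $\mathcal M$ whose arena is a subtree of $\kappa^{<\omega}$, and number the states of $\mathcal H$ by elements of $\kappa$. We define another such game $D(\mathcal M)$.

Its root has a fixed labelling and a single child. From that child on, $D(\mathcal M)$ is the tree of partial plays of $\mathcal H$ from the root of $\mathcal M$. A move is named by the number of the chosen state or by the last coordinate of the chosen point. The owners of the positions are exchanged, and each rank $r$ becomes $j+r$, which exchanges the owners of the ranks too. Thus $\chi_d$ holds at the root of $D(\mathcal M)$ iff Abelard wins the game of $\mathcal H$ at the root of $\mathcal M$.

All trees $D(\mathcal M)$ agree at depth $0$. If $\mathcal M$ and $\mathcal M'$ agree up to depth $k$, then $D(\mathcal M)$ and $D(\mathcal M')$ agree up to depth $k+1$. So the iterates of $D$ converge to a tree $\mathcal M=D(\mathcal M)$. At its root, $\chi_d$ is true iff Eloise does not win the game of $\mathcal H$. ∎

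For $0<B<(\kappa^+)^\omega$, let $\deg B$ be the greatest $n$ with $(\kappa^+)^n\le B$. Put $\deg0=0$.

**Theorem 7.2.** *Let $\mathcal R$ be a terminating private rulebook with at most $\kappa$ states that evaluates $\chi_d$ on all models of size at most $\kappa$. Let $P$ be a player who owns $e$ of the ranks of $\chi_d$.*

1. *If $\mathcal R$ is unit and all its bounds equal one power of $\omega$ that is at least $\kappa^+$, then $P$ has at least $e$ clocks. So $\mathcal R$ has at least $d$ clocks.*
2. *If all bounds are below $(\kappa^+)^\omega$, then the sum of $\deg B_c$ over the clocks of $P$ is at least $e$. In particular, if each player has one clock and both bounds are $B$, then $B\ge(\kappa^+)^{\lceil d/2\rceil}$.*
3. *If $\mathcal R$ is unit and $d\ge4$, then some player has at least two clocks, whatever the bounds are.*

*Proof of claim 1.* Suppose $P$ has $k<e$ clocks. By Theorem 6.3 and Lemma 6.2, a parity rulebook with ranks $0,\dots,2k$, in which $\bar P$ owns rank $0$, evaluates $\chi_d$ on all models of size at most $\kappa$. If $j$ is the least rank of $P$ in $\chi_d$, then $j+2k\le j+2(e-1)<d$. This contradicts Lemma 7.1. ∎

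For the other two claims put $\Gamma=\kappa^+$. Write a bound in base $\Gamma$ as $B=\Gamma^{\alpha_1}\cdot t_1+\dots+\Gamma^{\alpha_k}\cdot t_k$. Cut $[0,B]$ into consecutive intervals, called *blocks*: first $t_1$ blocks of length $\Gamma^{\alpha_1}$, and so on, and finally the block $\{B\}$ of length $1$. There are at most $\kappa$ blocks, and they have finitely many different lengths. If a block begins at $\beta$, its element $\beta+o$ has *offset* $o$.

*Proof of claim 2.* We construct a private unit rulebook $\mathcal R'$ with common bound $\Gamma$. Each clock $c$ of $\mathcal R$ is replaced by clocks $c_l$ for $l<\deg B_c$, with the same owner. The states also record the current block of $c$, which is $\{B_c\}$ initially and after a reset. If that block has length $\Gamma^j$, then $c_0,\dots,c_{j-1}$ stand for the digits of the offset. To *renew* a clock means to reset it and then lower it.

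A lowering of $c$ at price $\pi$, from a block $K$ of length $\Gamma^j$, is replaced by the owner's choice of one of the following moves.

- Stay in $K$, pick $l<j$ with $\pi<\Gamma^{l+1}$, lower $c_l$, and renew $c_0,\dots,c_{l-1}$.
- Pick an earlier block $K'$ such that $\gamma'+\pi\le\gamma$ for some $\gamma'\in K'$ and $\gamma\in K$, and renew all digit clocks used by $K'$.

The rulebook $\mathcal R'$ has at most $\kappa$ states, and it is terminating. Indeed, on an infinite path some clock $c$ of $\mathcal R$ has an infinite life. Its block is eventually constant, and then $c_l$ has an infinite life for the greatest $l$ picked infinitely often.

We show that the winner of a game of $\mathcal R'$ also wins the corresponding game of $\mathcal R$. Since $\Gamma$ is regular, there is an ordinal $0<\eta<\Gamma$ with two properties.

- (i) Every price $\pi<\Gamma^{l+1}$ satisfies $\pi\le\Gamma^l\cdot\eta$.
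- (ii) If $\beta$ begins a block, $\pi$ is a price, and $\beta+\pi$ lies in a block, then all digits of its offset are below $\eta$.

The winner keeps a shadow play of $\mathcal R'$ that follows a winning strategy and has the same blocks as the real play. The shadow clocks of the opponent equal the digits of the opponent's real offsets. Where a shadow clock of the winner has value $v$, the real digit is $\eta\cdot(1+v)$.

Every real move of the opponent has a shadow. This is clear for a change of block. Within a block, suppose that $o'+\pi\le o$, and let $l$ be the highest digit in which the offsets $o'$ and $o$ differ. Then $o'+\Gamma^{l+1}>o$, so $\pi<\Gamma^{l+1}$, as required.

Every shadow move of the winner gives a legal real move from $\gamma$ to $\gamma'$. If it stays in the block and lowers $c_l$, then $\gamma'+\Gamma^l\cdot\eta\le\gamma$, and (i) applies. Suppose instead that it passes from $K$ to $K'=[\beta,\beta+\Gamma^{j'})$.

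- If $\pi<\Gamma^{j'}$, then $\gamma'+\pi\in K'$, so $\gamma'+\pi<\gamma$.
- If $\pi\ge\Gamma^{j'}$, then $\gamma'+\pi=\beta+\pi$ for every $\gamma'\in K'$. By the choice of $K'$, this ordinal lies before $K$ or in $K$. In the second case it is at most $\gamma$ by (ii), since all digits of the offset of $\gamma$ are at least $\eta$.

So the winner is never stuck, and wins the finite real play. Hence $\mathcal R'$ evaluates $\chi_d$ on the same models, and claim 1 applied to $\mathcal R'$ gives the inequality. For the last statement, take a player who owns $\lceil d/2\rceil$ ranks. ∎

*Proof of claim 3.* Suppose that each player has one clock, adding an unused clock if necessary. Let $\mathcal H$ be the rulebook without clocks that follows $\mathcal R$ but records only the blocks of the two clocks. At a lowering, the owner either *enters* an earlier block or, if the current block has length greater than $1$, *stays* in it.

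A *visit* consists of an entering move and the staying moves of the same player that follow it before his or her next entering move. Its *size* is the length of the block. A visit *precedes* another if it has smaller size, or if it has the same size and began earlier. Since $\mathcal R$ is terminating, every infinite play has an infinite visit, and each player has at most one. We declare the play lost by the owner of the infinite visit that comes first in the order of precedence.

This is a parity condition with ranks $0,\dots,3$. Let $Q$ be the owner of rank $0$ in $\chi_d$, and let $Q$ own the odd ranks of $\mathcal H$. The states record the sizes and the order of the latest visits of the two players. The ranks are as follows.

| Step | Rank |
|---|---|
| $\bar Q$ enters a block | 3 |
| $Q$ enters a block | 2 |
| $\bar Q$ stays, in a visit that precedes the latest visit of $Q$ | 2 |
| $Q$ stays | 1 |
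| any other step | 0 |

A player with infinitely many visits has no infinite visit and therefore wins, in agreement with the first two rows. Otherwise the latest visits are eventually fixed, and the last three rows express the declared condition. By Lemma 7.1 with $j=0$, it remains to show that $\mathcal H$ and $\mathcal R$ have the same winners on models of size at most $\kappa$.

The declared condition is symmetric, so assume that Eloise wins a game of $\mathcal H$ with a strategy $\sigma$. Consider partial plays $h$ and $h'$ that follow $\sigma$ and end with moves of the same visit $\ell$ of Eloise, where $h'$ properly extends $h$. Define:

- $h'\prec_1h$ if Abelard begins a visit between their ends;
- $h'\prec_0h$ if, between their ends, Abelard makes no move of a visit that precedes $\ell$.

An infinite descending chain in either relation would give a play lost by Eloise. So both relations are well-founded. Let $\rho_1$ and $\rho_0$ be their heights, and let $0<\theta<\Gamma$ lie above all of them.

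In the game of $\mathcal R$, Eloise chooses her blocks and her other moves by $\sigma$. In a block of length $1$ there is nothing more to choose. Suppose that $h$ ends in her visit $\ell$ of size $\Gamma^\alpha>1$. Let $\lambda$ be the greatest block length below $\Gamma^\alpha$ of either clock. She chooses the offset
$$(\theta\cdot\lambda)\cdot u+\theta\cdot b+\rho_0(h).$$
Here $u=\theta$ if Abelard has begun no visit since $\ell$ began, and $u=\rho_1(h)$ otherwise. The ordinal $b$ is the last offset chosen in Abelard's latest visit if that visit precedes $\ell$, and $b=0$ otherwise. Each summand is below $\Gamma^\alpha$, and hence so is the sum.

Consider two consecutive moves of $\ell$. If Abelard begins a visit between them, then $u$ strictly decreases. His latest visit is now younger than $\ell$, so it can precede $\ell$ only by having smaller size. Thus $b<\lambda$ and $\theta\cdot b+\rho_0<\theta\cdot\lambda$, and the offset decreases.

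If he begins no visit between them, then $u$ does not increase. Either he has moved in a visit that precedes $\ell$, and $b$ strictly decreases, or $b$ is unchanged and $\rho_0$ strictly decreases. Again the offset decreases.

So all of Eloise's moves are legal, and she wins the finite play. ∎

The three claims show, in order, that Corollary 6.5 has the optimal number of clocks, that Theorem 4.4 with $\Gamma=\kappa^+$ has the optimal common bound, and that Theorem 5.3 has the optimal number of clocks per player.

## 8 Conclusion and Future Directions

Evaluation games with only finite plays do not need more ordinals for more complex formulae. Three shared clocks capture every $\Gamma$-bounded semantics, and one priced ordinal per player captures the standard semantics. Alternation then shows up in the bound on the ordinals. For models of size at most an infinite $\kappa$ and one clock per player, the optimal common bound is $(\kappa^+)^{\lceil d/2\rceil}$.

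Two counts remain open. We do not know whether two shared clocks suffice in Theorem 3.2. For private unit rulebooks with freely chosen bounds, we have not decided whether two clocks for one player and one for the other are enough. Our constructions with private clocks also concern only the standard semantics. It would be interesting to find a compositional semantics for the single-ordinal game when its base is too small for the model, for example base $\omega$ on infinite models.
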